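# The Minimax Value-at-Risk of Bandits with Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform can lower the risk of an experiment by treating different parts of its market differently. Under interference, it pays for this along the borders between the parts. Jia, Frazier and Kallus showed that, in the plane, cluster randomization makes the tail of the regret vanish as the market grows. We ask how much of the tail can be removed in a *given* market, and whether cluster randomization is the best way to remove it. For a fixed number of arms, we determine the minimax $(1-\delta)$-quantile of the regret up to a constant factor. The result holds for every finite metric space of units, every decay function, every horizon and every $\delta\le e^{-4}$. In the plane, cluster randomization is always optimal up to a constant. In general it loses a factor of at most $O(\log\log(1/\delta))$, and it loses this much already in $\mathbb Z^3$. A new policy based on recursive splitting is optimal in every market.

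## 1 Introduction

Consider a delivery platform that is testing several fee schedules. If the whole city receives the same schedule each day, a few unlucky draws can be costly. Giving different schedules to different districts averages out this risk. However, couriers cross district lines, so near each border the platform may earn less than it would under either schedule.

Jia, Frazier and Kallus (2024), henceforth JFK, modeled this setting as *Multi-Armed Bandits with Interference* (MABI). There are $N$ units, $k$ arms and $T$ rounds. Rewards are adversarial, and the influence of units at distance at least $r$ is bounded by $\psi(r)$. For units spread over a planar box, JFK gave a cluster-randomized policy whose value-at-risk (VaR) improves with $N$.

Their bound sees the market only through $N$ and $\psi$. Yet a dense city, a long road and a group of villages can have the same population and very different border costs. Moreover, drawing arms independently across clusters is only one way to randomize. This raises our question: *what is the smallest VaR attainable in a given market, and does cluster randomization attain it?*

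### 1.1 Our Contributions

Write $L=\log(1/\delta)$. Constants in $\lesssim$ and $\asymp$ depend only on $k$ unless stated otherwise.

1. **The Minimax VaR of Every Market.** We define a function $\phi$ through a one-round game that involves no learning, and prove (Theorem 4.5) that
$$\mathrm{VaR}\asymp \sqrt T+\inf_{\lambda>0}\{T\phi(\lambda)+L/\lambda\}.$$
No logarithmic factor is lost, and nothing is assumed about the geometry or the rate of decay. The same formula describes the best cluster-randomized policy, with $\phi$ replaced by an explicit minimum $\Phi$ over partitions.

2. **The Price of Cluster Randomization** (Theorem 4.6).
   - **In the plane,** $\Phi\le360\phi$ for every configuration and every $\psi$. A single fixed partition is therefore optimal among all policies, up to a constant.
   - **In general,** the price is $O(\log L)$. This order is attained by subsets of $\mathbb Z^3$ with nearest-neighbor interference.

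3. **A Dichotomy and Exact Rates.** Along a sequence of markets, either the tail vanishes, or switchback policies are optimal up to a constant along a subsequence (Corollary 4.7). We also find the exact rate on lattices of every dimension, improving the bound of JFK on the square lattice (Corollary 4.8).

### 1.2 Related Work

The model and the VaR criterion come from JFK, who adopted the decay condition of Leung (2022). For ordinary adversarial bandits, high-probability upper bounds appear in Audibert and Bubeck (2010) and Neu (2015), and lower bounds in Gerchinovitz and Lattimore (2016). These cover switchback policies. We know of no earlier lower bound on the regret tail of general MABI policies. Other work on bandits with network interference, such as Agarwal et al. (2024) and Wang et al. (2026), learns individualized assignments in stochastic models.

Optimal design is better understood for one-round estimation. Leung (2022) and Ugander and Yin (2023) study cluster designs. Viviano et al. (2023) choose clusters by trading cut size against squared cluster sizes, and $\Phi$ is a large-deviation counterpart of that objective. Kallus (2018) treats design as a game against the outcomes. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) bound the minimax squared error over all designs on a given network.

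Our proofs borrow several tools. Implicit exploration is due to Kocák et al. (2014) and Neu (2015). Our weight update is a version of the hedged Tsallis update of Foster et al. (2020). Using such a correction to absorb estimation error follows Lee et al. (2020). Sampling by a tree of fair bits goes back to Knuth and Yao (1976).

The planar result uses the chopping method of Klein, Plotkin and Rao (1993), in a form close to the decompositions of string graphs by Lee (2017) and Davies et al. (2026). A similar contrast between planar graphs and hypercubes occurs in higher-order Cheeger inequalities (Lee, Oveis Gharan and Trevisan, 2014).

## 2 Formulation and Assumptions

A *market* is a metric space $(U,d)$ with $N$ points, together with a non-increasing $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$. The learner knows the market. Let $B(u,r)=\{v\in U:d(u,v)<r\}$ and $k\ge2$.

An *instance* is a family of rewards $Y_{ut}:[k]^U\to[0,1]$, fixed in advance, with the *decaying interference property* (DIP):
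$$|Y_{ut}(z)-Y_{ut}(z')|\le\psi(r)\quad\text{whenever } z,z' \text{ agree on } B(u,r).$$

### 2.1 Policy

In round $t$, a policy draws $Z_t\in[k]^U$ from a law that depends on the past, and observes $Y_{ut}(Z_t)$ for all $u$. Its regret is the random variable
$$\mathrm{Reg}=\max_{a\in[k]}\sum_{t=1}^T\frac1N\sum_{u\in U}\big(Y_{ut}(a\mathbf 1)-Y_{ut}(Z_t)\big).$$

A policy is *cluster-randomized* if each round has the following form. It chooses a partition $\Pi_t$ of $U$ and a distribution $p_t$ on $[k]$, possibly at random and depending on the past. It then gives each cluster an independent arm from $p_t$. This class contains the policy of JFK and the switchback policies, for which $\Pi_t=\{U\}$.

**Definition 2.1 (Minimax VaR).** $\mathrm{VaR}=\mathrm{VaR}(T,\delta)$ is the infimum of all $x$ such that some policy has $\mathbb P[\mathrm{Reg}>x]\le\delta$ on every instance. Restricting to cluster-randomized policies defines $\mathrm{VaR}^{\rm CR}$.

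We assume throughout that $L=\log(1/\delta)\ge4$.

### 2.2 Spatial Interference

**Definition 2.2 (Boundary Cost).** For any labeling $z$ of $U$, let
$$\partial_u(z)=\max\{\psi(d(u,v)):z_v\ne z_u\},\qquad \partial(z)=\frac1N\sum_u\partial_u(z),$$
where $\max\emptyset=0$. A partition is viewed as the labeling of units by their clusters.

This is a variant of the function in the hypercube extension lemma of JFK.

**Lemma 2.3.** (i) Every instance satisfies $|Y_{ut}(z)-Y_{ut}(z_u\mathbf 1)|\le\partial_u(z)$.

(ii) If $z,z'$ agree on $B(u,r)$, then $|\partial_u(z)-\partial_u(z')|\le\psi(r)$.

*Proof.* For (i), if $z$ is not constant, apply the DIP with $r$ equal to the distance from $u$ to the nearest unit with another label. For (ii), the two values are equal if the ball contains such a unit. Otherwise both lie in $[0,\psi(r)]$. ∎

### 2.3 Two Risk Profiles

Write $\langle z,y\rangle=\frac1N\sum_uz_uy_u$, $w_C=|C|/N$ and $g=\log\cosh$. The function $g$ is convex, $g(\sqrt{\cdot})$ is concave, and $g(1)>1/3$. Hence, for $x\ge0$ and $t\in[0,1]$,
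$$\tfrac13\min(x,x^2)\le g(x)\le\min(x,x^2/2),\qquad t^2g(x)\le g(tx)\le tg(x).\tag{1}$$

**Definition 2.4 (Risk Profiles).** For $C\subseteq U$, $z\in\{\pm1\}^U$ and $y\in[-1,1]^U$, let
$$X_C(z,y)=\frac1N\sum_{u\in C}\big(z_uy_u+\partial_u(z)\big).$$
For $\lambda>0$, define
$$\phi_C(\lambda)=\frac1\lambda\log\min_\mu\max_y\mathbb E_{z\sim\mu}e^{\lambda X_C(z,y)},\qquad\phi=\phi_U,$$
$$H_\lambda(\Pi)=\frac1\lambda\sum_{C\in\Pi}g(\lambda w_C),\qquad\Phi(\lambda)=\min_\Pi\{\partial(\Pi)+H_\lambda(\Pi)\}.$$
Here $\mu$ ranges over laws on $\{\pm1\}^U$ and $\Pi$ over partitions of $U$.

Thus $\phi$ is small when some random cut has a cheap boundary and rarely correlates with any fixed vector.

By convexity, the maximum may be restricted to $y\in\{\pm1\}^U$. The resulting finite game is invariant under $(z,y)\mapsto(-z,-y)$. For each $\lambda$, the minimax theorem therefore gives laws $\mu_C,\nu_C$ on $\{\pm1\}^U$, both invariant under negation, such that
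$$\mathbb E_{z\sim\mu_C}e^{\lambda X_C(z,y')}\le e^{\lambda\phi_C(\lambda)}\le\mathbb E_{y\sim\nu_C}e^{\lambda X_C(z',y)}\tag{2}$$
for all $y'\in[-1,1]^U$ and $z'\in\{\pm1\}^U$.

**Lemma 2.5 (Basic Properties).** Both $\phi$ and $\Phi$ are non-decreasing, $\phi_C\ge0$, and $\phi(\lambda)\le\Phi(\lambda)\le\min(1,\lambda/2)$. For every partition $\Pi$,
$$\sum_{C\in\Pi}\phi_C(\lambda)\le\phi(\lambda),\tag{3}$$
$$\mathbb E_{z\sim\mu_U}\Big[\partial(z)+\frac1\lambda\sum_{C\in\Pi}g\big(\lambda\langle z,\mathbf 1_C\rangle\big)\Big]\le\phi(\lambda).\tag{4}$$

*Proof.* Monotonicity follows from the power mean inequality and (1). Taking $y=0$ gives $\phi_C\ge0$. Giving independent fair signs to the clusters shows $\phi\le\Phi$, and $\Pi=\{U\}$ gives the bound on $\Phi$.

For (3), let $y$ agree on each $C$ with an independent draw from $\nu_C$. By (2), every $z$ has $\mathbb E_ye^{\lambda X_U(z,y)}\ge\prod_Ce^{\lambda\phi_C(\lambda)}$. Now average over $z\sim\mu_U$.

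For (4), let $y$ equal an independent fair sign on each $C$. Then (2) gives $\mathbb E_z\exp\big(\lambda\partial(z)+\sum_Cg(\lambda\langle z,\mathbf 1_C\rangle)\big)\le e^{\lambda\phi(\lambda)}$. Apply Jensen's inequality. ∎

For $f\in\{\phi,\Phi\}$, we write
$$W_f=\inf_{\lambda>0}\{Tf(\lambda)+L/\lambda\}.$$

## 3 Lower Bound on the VaR

**Theorem 3.1 (Lower Bound).** In every market,
$$\mathrm{VaR}\ge\tfrac1{332}(\sqrt T+W_\phi)\quad\text{and}\quad\mathrm{VaR}^{\rm CR}\ge\tfrac1{332}(\sqrt T+W_\Phi).$$

### 3.1 Challenge

Inequality (2) lets the adversary force a large exponential moment. That moment might come from events much rarer than $\delta$, so it does not directly bound a quantile. We handle this by changing the measure in only a fraction of the rounds.

**Lemma 3.2 (From Moments to Tails).** Let $X_1,\dots,X_T\in[-1,2]$ be adapted to a filtration on a finite probability space, and let $\lambda,\varepsilon>0$. Suppose that $\mathbb E[X_t\mid\mathcal F_{t-1}]\ge0$ and $\mathbb E[e^{\lambda X_t}\mid\mathcal F_{t-1}]\ge e^{\lambda\varepsilon}$. Then
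$$\mathbb P\Big[\sum_tX_t\ge T\varepsilon-3\sqrt T\Big]\ge\tfrac14e^{-2\lambda\varepsilon T}.$$

*Proof.* Given the past, let $P_t$ be the law of step $t$, and let $P_t'\propto e^{\lambda X_t}P_t$. Put $m=\mathbb E_{P_t'}X_t$. Then
$$0\le\mathrm{KL}(P_t'\|P_t)=\lambda m-\log\mathbb E_{P_t}e^{\lambda X_t}\le\lambda(m-\varepsilon),$$
so $m\ge\varepsilon$. Let $Q_t=(1-\varepsilon/m)P_t+(\varepsilon/m)P_t'$. It has $\mathbb E_{Q_t}X_t\ge\varepsilon$ and, by convexity, $\mathrm{KL}(Q_t\|P_t)\le\lambda\varepsilon$.

Let $\mathbb Q$ be the law with these conditionals, and let $A$ be the event in the statement. Each conditional variance is at most $9/4$. Chebyshev's inequality for the martingale part of $\sum_tX_t$ gives $\mathbb Q[A]\ge1/2$. By the chain rule and data processing,
$$\lambda\varepsilon T\ge\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\tfrac12\log(1/\mathbb P[A])-\log2.\qquad∎$$

### 3.2 Proof of Theorem 3.1

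For $Z\in[k]^U$, put $z_u=1$ if $Z_u=1$ and $z_u=-1$ otherwise. Draw i.i.d. vectors $y_t\in\{\pm1\}^U$ from a law invariant under negation, and set
$$Y_{ut}(Z)=\tfrac12-\tfrac14\big(z_uy_{tu}+\partial_u(z)\big).$$
Every realization is an instance, by Lemma 2.3(ii). A lower bound on a probability under this random instance holds for some realization.

Let $X_t=X_U(z_t,y_t)$ and $S=\sum_t\langle\mathbf 1,y_t\rangle$. Then
$$4\,\mathrm{Reg}=|S|+\sum_tX_t.$$
Let $\mathcal F_t$ be generated by $(Z_s,y_s)_{s\le t}$. Since $y_t$ is independent of $(\mathcal F_{t-1},Z_t)$, we have $\mathbb E[X_t\mid\mathcal F_{t-1}]\ge0$.

**Step 1: the term $\sqrt T$.** Take $y_t=\pm\mathbf 1$ with fair signs. Then $4\,\mathrm{Reg}\ge R:=|S|+\sum_t\langle z_t,y_t\rangle$. Khintchine's inequality gives $\mathbb ER\ge\sqrt{T/2}$, and $\mathbb ER^2\le4T$. By the Paley–Zygmund argument, $\mathbb P[R\ge\mathbb ER/2]\ge1/32>\delta$. Hence $\mathrm{VaR}\ge\sqrt T/12$.

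**Step 2: exponential moments.** For an arbitrary policy, take $y_t\sim\nu_U$. By (2), $\mathbb E[e^{\lambda X_t}\mid\mathcal F_{t-1}]\ge e^{\lambda\phi(\lambda)}$.

For a cluster-randomized policy, take $y_t=\pm\mathbf 1$. Condition on the past and on $(\Pi_t,p_t)$. Put $\theta=2p_{t1}-1$ and $m=\lambda^{-1}\log\mathbb Ee^{\lambda X_t}$. We have three bounds.

- Units in different clusters get opposite signs with probability $(1-\theta^2)/2$. By Jensen's inequality, $m\ge\frac{1-\theta^2}2\partial(\Pi_t)$.
- We have $m\ge H_\lambda(\Pi_t)$, because the odd powers of $\theta$ cancel in
$$e^{\lambda m}\ge\mathbb E\cosh\big(\lambda\langle z_t,\mathbf 1\rangle\big)=\tfrac12\sum_\pm\prod_C(\cosh\lambda w_C\pm\theta\sinh\lambda w_C).$$
- Jensen's inequality for the middle expression, with (1), gives $m\ge g(\lambda\theta)/\lambda\ge\theta^2\Phi(\lambda)$.

If $|\theta|\le1/2$, the first two bounds give $\Phi(\lambda)\le\frac{11}3m$. Otherwise the third gives $\Phi(\lambda)\le4m$. Thus $\mathbb E[e^{\lambda X_t}\mid\mathcal F_{t-1}]\ge e^{\lambda\Phi(\lambda)/4}$.

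**Step 3: conclusion.** Let $(f,V)$ be $(\phi,\mathrm{VaR})$ or $(\Phi,\mathrm{VaR}^{\rm CR})$. We may assume $W_f>0$. Take $\lambda=2L/W_f$, so that $Tf(\lambda)\ge W_f/2$. Lemma 3.2 applies with $\varepsilon=W_f/(8T)$ and yields
$$\mathbb P\big[4\,\mathrm{Reg}\ge W_f/8-3\sqrt T\big]\ge\tfrac14e^{-L/2}>\delta.$$
Therefore $\sqrt T+W_f\le32V+25\sqrt T\le332V$, by Step 1. ∎

## 4 High Probability Regret Bounds

We work with losses $\ell_{ut}=1-Y_{ut}$ and write $\bar\ell_{ta}=\frac1N\sum_u\ell_{ut}(a\mathbf 1)$. Let $a^*$ be a best arm; it is not random. Our policies use the *corrected loss* $\tilde\ell_{ut}=(\ell_{ut}(Z_t)-\partial_u(Z_t))_+$, which is observable. By Lemma 2.3(i),
$$\ell_{ut}(Z_t)-\partial_u(Z_t)\le\tilde\ell_{ut}\le\ell_{ut}(Z_{ut}\mathbf 1).\tag{5}$$

### 4.1 Implicit Exploration with Unequal Clusters

Fix a partition $\Pi$ and $\lambda>0$. We modify the policy of JFK by giving each cluster its own implicit exploration parameter. In round $t$, cluster $C$ receives an independent arm $A_{Ct}\sim p_t$, where
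$$p_{ta}\propto\exp\Big(-\sqrt{\tfrac{\log k}{kT}}\sum_{s<t}\hat\ell_{sa}\Big),\qquad\hat\ell_{ta}=\sum_{C\in\Pi}\frac{\mathbf 1(A_{Ct}=a)}{p_{ta}+\lambda w_C}\cdot\frac1N\sum_{u\in C}\tilde\ell_{ut}.$$

**Proposition 4.1 (Fixed Partition).** With probability at least $1-\delta$,
$$\mathrm{Reg}\le2\sqrt{kT\log k}+T\partial(\Pi)+6TH_{k\lambda}(\Pi)+\frac3\lambda\log\frac3\delta.$$

The proof follows Neu (2015) and is given in Appendix A.

### 4.2 The Recursive Splitting Design

Attaining $\phi$ is harder. The game supplies only a fair two-way split, whereas a learner must give some arms a small share $p_a$. It also needs the fluctuations of that share to scale as $\sqrt{p_a}$, and there are no independent clusters to provide this. We obtain the scaling by letting each unit choose its arm from many bits, none of which matters much.

**Lemma 4.2 (Slow Sampling).** Let $p$ be a positive probability vector on $[k]$. There is a procedure that reads fair bits and outputs an arm with law $p$, such that:

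(i) it reads at most $3k$ bits in expectation;

(ii) no bit changes the conditional probability of any output $a$ by more than $\sqrt{p_a}$.

*Proof.* Relabel so that $p_1\le\dots\le p_k$, and let $r_a=p_a+\dots+p_k$. In stage $a=1,\dots,k-1$, start a walk at $x=p_a/r_a$. While $0<x<1$, read a bit $\sigma\in\{\pm1\}$ and add $\sigma\min(\sqrt{p_a},x,1-x)$ to $x$. If the walk ends at $1$, output $a$. If it ends at $0$, go to the next stage. If all stages end at $0$, output $k$.

The walk is a martingale in $[0,1]$, so its expected quadratic variation is at most $p_a/r_a$. It therefore takes at most $1/r_a$ steps of size $\sqrt{p_a}$ in expectation. Each shorter step ends the stage with probability at least $1/2$, so there are at most two of them in expectation. By optional stopping, stage $a$ is reached with probability $r_a$, and the output has law $p$. The expected number of bits is at most $\sum_a(1+2r_a)\le3k$.

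During stage $a$, the conditional probability of output $b$ is $0$ for $b<a$, is $x$ for $b=a$, and is $(1-x)p_b/r_{a+1}$ for $b>a$. Since $p_a\le p_b$ for $b\ge a$, (ii) follows. ∎

Let $\mathcal S$ be the set of bit strings after which the procedure asks for another bit. By (i), $\sum_{s\in\mathcal S}2^{-|s|}\le3k$. Given $\lambda$, we define the design $\mathcal D_p$ in three steps.

1. **Split.** Let $C_\emptyset=U$. For every finite string $s$, in order of length, draw a fresh $z^s\sim\mu_{C_s}$ and let $C_{s\pm}=\{u\in C_s:z^s_u=\pm1\}$.
2. **Assign.** Each unit $u$ follows one path in this tree. Let $Z_u$ be the output of Lemma 4.2 on the bits of that path. These bits are independent and fair, because every $\mu_C$ is invariant under negation.
3. **Reweight.** Let $G=\sum_{s\in\mathcal S}\phi_{C_s}(\lambda)$. Reweight the law of the tree by $e^{-\lambda G}/\mathbb Ee^{-\lambda G}$, and let $\mathcal D_p$ be the resulting law of $Z$.

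**Proposition 4.3 (Concentration of the Design).** For every $a\in[k]$ and $y\in[-1,1]^U$,
$$\mathbb E_{Z\sim\mathcal D_p}\exp\Big(\lambda\partial(Z)+\frac{\lambda}{N\sqrt{p_a}}\sum_uy_u\big(\mathbf 1(Z_u=a)-p_a\big)\Big)\le e^{3k\lambda\phi(\lambda)}.$$

*Proof.* Write the exponent as $\lambda F$. All expectations below are taken before reweighting.

After the string $s$, the next bit $\sigma$ changes the conditional probability of output $a$ by $\sigma h_s$, where $|h_s|\le\sqrt{p_a}$. Telescoping gives
$$\mathbf 1(Z_u=a)-p_a=\sum_{s\in\mathcal S:\,u\in C_s}h_sz_u^s.$$
If $Z_u\ne Z_v$, then some $s\in\mathcal S$ has $u,v\in C_s$ and $z^s_u\ne z^s_v$. Hence $\partial_u(Z)\le\sum_{s\in\mathcal S:\,u\in C_s}\partial_u(z^s)$. With $y^s=h_sy/\sqrt{p_a}\in[-1,1]^U$, we obtain
$$F\le\sum_{s\in\mathcal S}X_{C_s}(z^s,y^s).$$
Almost surely, only finitely many of these sets $C_s$ are nonempty. By (2), the partial products of $\exp\big(\lambda X_{C_s}(z^s,y^s)-\lambda\phi_{C_s}(\lambda)\big)$ form a supermartingale. Fatou's lemma gives $\mathbb Ee^{\lambda(F-G)}\le1$.

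By symmetry and induction, the law of $C_s$ depends only on $|s|$. The sets at each depth partition $U$, so (3) gives $\mathbb E\phi_{C_s}(\lambda)\le2^{-|s|}\phi(\lambda)$. Thus $\mathbb EG\le3k\phi(\lambda)$. By Jensen's inequality, the reweighted expectation of $e^{\lambda F}$ is
$$\frac{\mathbb Ee^{\lambda(F-G)}}{\mathbb Ee^{-\lambda G}}\le e^{\lambda\mathbb EG}\le e^{3k\lambda\phi(\lambda)}.\qquad∎$$

### 4.3 The Estimator and Our Policy

Fix $\lambda>0$ and set
$$\Gamma=\sqrt T+3kT\phi(\lambda)+\frac1\lambda\log\frac4\delta,\qquad\eta=\frac1{4\Gamma},\qquad\rho_{0a}=\sqrt k.$$

**Algorithm 1 (Recursive Splitting Policy).** For $t=1,\dots,T$:

1. Let $p_t$ minimize $\eta\sum_{s<t}p\cdot c_s-2\sum_a\sqrt{p_a}$ over the simplex. The minimizer is positive.
2. Play $Z_t\sim\mathcal D_{p_t}$.
3. Form the Horvitz–Thompson estimate $\hat\ell_{ta}=\frac1{Np_{ta}}\sum_u\mathbf 1(Z_{ut}=a)\tilde\ell_{ut}$.
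4. Set $\rho_{ta}=\max(\rho_{t-1,a},p_{ta}^{-1/2})$, $\;b_{ta}=2\Gamma(\rho_{ta}-\rho_{t-1,a})$ and $c_t=\hat\ell_t-b_t$.

**Theorem 4.4 (Upper Bound).** On every instance, Algorithm 1 satisfies $\mathrm{Reg}\le16\sqrt k\,\Gamma$ with probability at least $1-\delta$.

### 4.4 The Minimax VaR

Optimize $\lambda$ and $\Pi$ in Theorem 4.4 and Proposition 4.1, and use $\log(4/\delta)\le2L$. Together with Theorem 3.1, this gives our main result.

**Theorem 4.5 (Minimax VaR).** For every market, every $T\ge1$ and every $\delta\le e^{-4}$,
$$\frac1{332}\le\frac{\mathrm{VaR}}{\sqrt T+W_\phi}\le48k^{3/2},\qquad\frac1{332}\le\frac{\mathrm{VaR}^{\rm CR}}{\sqrt T+W_\Phi}\le6k.$$

Call a market *planar* if there is a planar graph on $U$ in which every nonempty ball induces a connected subgraph. Shortest-path metrics of weighted planar graphs clearly qualify. So does every finite subset of $\mathbb R^2$ under any norm (Lemma 6.1), and hence every market considered by JFK.

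**Theorem 4.6 (Price of Cluster Randomization).**

(i) In every market, $\Phi(2\lambda)\le\Phi(\lambda)+\phi(\lambda)$ and $\mathrm{VaR}^{\rm CR}\lesssim\log L\cdot\mathrm{VaR}$.

(ii) In every planar market, $\Phi\le360\phi$. Hence $\mathrm{VaR}\asymp\mathrm{VaR}^{\rm CR}\asymp\sqrt T+W_\Phi$.

(iii) Use the sup norm and $\psi(r)=\mathbf 1(r<2)$. For every $L\ge4$, there are $U\subset\mathbb Z^3$ and $T$ such that $\mathrm{VaR}\asymp\sqrt T$ and $\mathrm{VaR}^{\rm CR}\asymp\sqrt T\log L$.

### 4.5 Implications

Iterating Theorem 4.6(i) gives, for every integer $J\ge1$,
$$\Phi(\lambda)\le\Phi(2^{-J}\lambda)+J\phi(\lambda).\tag{6}$$

With $\Pi=\{U\}$, Proposition 4.1 recovers the switchback rate $\sqrt{TL}$. We first identify the markets in which this rate can be beaten.

**Corollary 4.7 (Dichotomy).** Consider a sequence of markets indexed by $n$.

(a) Suppose they have partitions with $\partial(\Pi_n)\to0$ and $\max_{C\in\Pi_n}w_C\to0$. Then $\limsup_n\mathrm{VaR}_n^{\rm CR}\le2\sqrt{kT\log k}$ for all $T$ and $\delta$.

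(b) Otherwise, there are $c>0$ and a subsequence along which $\mathrm{VaR}_n\ge c\sqrt{TL}$ for all $4\le L\le T$.

*Proof.* In case (a), (1) gives $H_{k\lambda}(\Pi_n)\to0$ for every $\lambda$. Apply Proposition 4.1, let $n\to\infty$, and then let $\lambda\to\infty$.

In case (b), $\Phi_n(1)\not\to0$, because $H_1(\Pi)\ge\frac13\max_Cw_C^2$. By (6) and $\Phi_n(2^{-J})\le2^{-J}$, the values $\phi_n(1)$ are bounded away from zero along a subsequence.

In any market, let $\nu$ be the law $\nu_U$ for parameter $1$. For any $z$, put $v=\mathbb E_\nu\langle z,y\rangle^2\le1$. Then (2) gives $\phi(1)\le\partial(z)+v$. For $\lambda\le1$,
$$\lambda^{-1}\log\mathbb E_\nu e^{\lambda X_U(z,y)}\ge\partial(z)+\lambda^{-1}\log(1+\lambda^2v/2)\ge\lambda\phi(1)/4.$$
So $\phi(\lambda)\ge\min(\lambda,1)\phi(1)/4$ for all $\lambda$. Now apply Theorem 3.1. ∎

**Corollary 4.8 (Lattices).** Let $U=[n]^D$ with the sup norm and $\psi(r)=\mathbf 1(r<2)$. With constants depending on $k$ and $D$,
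$$\mathrm{VaR}\asymp\mathrm{VaR}^{\rm CR}\asymp\sqrt T+\min\Big\{T,\ \sqrt{TL},\ T^{\frac{D+1}{D+2}}(L/N)^{\frac1{D+2}}\Big\}.$$

*Proof.* We claim that $\Phi(\lambda)\asymp m(\lambda):=\min\{1,\lambda,(\lambda/N)^{1/(D+1)}\}$. For the upper bound, use one cluster, or cubes of side $\lceil(N/\lambda)^{1/(D+1)}\rceil$.

For the lower bound, a set $C$ with $|C|\le N/2$ has $\gtrsim|C|^{1-1/D}$ units adjacent to its complement (Bollobás and Leader, 1991). Such a cluster contributes
$$\gtrsim w_C\big(|C|^{-1/D}+\min(1,\lambda|C|/N)\big)\gtrsim w_Cm(\lambda).$$
A larger cluster contributes $\gtrsim w_C\min(1,\lambda)$. Summing proves the claim.

For a large constant $J$ and all $\lambda\le N$, the claim gives $\Phi(2^{-J}\lambda)\le\Phi(\lambda)/2$. By (6), $\phi\asymp m$ on this range, and monotonicity extends this to all $\lambda$. Optimize $\lambda$ in Theorem 4.5. ∎

For $D=2$, the VaR is $\lesssim\sqrt T\big(1+(TL/N)^{1/4}\big)$. The bound of JFK for this market is $\sqrt T\big(1+(TL/N)^{1/2}\big)$, which is polynomially larger when $TL\gg N$.

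### 4.6 Discussion

We have not determined the optimal dependence on $k$. Our policies are tuned to $\psi$, $T$ and $\delta$, and we do not claim that $\mu_C$ or the best partition can be computed efficiently. The separation in Theorem 4.6(iii) concerns arms drawn independently across clusters. Some such restriction is necessary, since singleton clusters with arbitrarily dependent arms can express every policy.

## 5 Proof of Theorem 4.4

We may assume $k\le T$, since otherwise $\mathrm{Reg}\le T\le\sqrt k\,\Gamma$. Define
$$\xi_{ta}=\frac1{N\sqrt{p_{ta}}}\sum_u\ell_{ut}(a\mathbf 1)\big(\mathbf 1(Z_{ut}=a)-p_{ta}\big),\qquad M_t=\sum_{s\le t}\frac{\xi_{sa^*}}{\rho_{sa^*}\sqrt{p_{sa^*}}}.$$
By (5),
$$\hat\ell_{ta}\le\bar\ell_{ta}+\xi_{ta}/\sqrt{p_{ta}}.\tag{7}$$

The factor $1/(\rho_{ta^*}\sqrt{p_{ta^*}})$ lies in $(0,1]$ and is known before round $t$. Let $V_t$ be any of $\partial(Z_t)$, $\frac1k\sum_a\xi_{ta}$ and $\pm(M_t-M_{t-1})$. Proposition 4.3, with convexity for the average, gives $\mathbb E[e^{\lambda V_t}\mid\text{past}]\le e^{3k\lambda\phi(\lambda)}$. Apply Ville's inequality to the four resulting supermartingales. With probability at least $1-\delta$,
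$$\sum_t\partial(Z_t)\le\Gamma,\qquad\sum_{t,a}\xi_{ta}\le k\Gamma,\qquad\max_{t\le T}|M_t|\le\Gamma.\tag{8}$$

We work on this event and decompose the regret as
$$\mathrm{Reg}=\sum_t\Big(\frac1N\sum_u\ell_{ut}(Z_t)-p_t\cdot c_t\Big)+\sum_t(p_t\cdot c_t-c_{ta^*})+\sum_t(c_{ta^*}-\bar\ell_{ta^*}).$$

### 5.1 Bounding the First Term

Whenever $b_{ta}>0$, we have $p_{ta}=\rho_{ta}^{-2}$. Therefore
$$\sqrt{p_{ta}}\,b_{ta}\le2\Gamma,\qquad\sum_{t,a}p_{ta}b_{ta}\le2\Gamma\sum_{t,a}\Big(\frac1{\rho_{t-1,a}}-\frac1{\rho_{ta}}\Big)\le2\sqrt k\,\Gamma.\tag{9}$$
Also $p_t\cdot\hat\ell_t=\frac1N\sum_u\tilde\ell_{ut}$. By (5), (8) and (9), the first term is at most $\Gamma+2\sqrt k\,\Gamma\le3\sqrt k\,\Gamma$.

### 5.2 Bounding the Second Term

The regularizer has range at most $2\sqrt k$ and Bregman divergence $\sum_a(\sqrt{q_a}-\sqrt{p_a})^2/\sqrt{p_a}$. The standard bound for follow-the-regularized-leader (Lattimore and Szepesvári, 2020, Chapter 28) shows that the second term is at most
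$$\frac{2\sqrt k}\eta+\sum_{t,a}\sup_{q\ge0}\Big\{(p_{ta}-q)c_{ta}-\frac{(\sqrt q-\sqrt{p_{ta}})^2}{\eta\sqrt{p_{ta}}}\Big\}.$$
Put $\theta=\eta\sqrt{p_{ta}}\,c_{ta}$, which is at least $-1/2$ by (9). Writing $\sqrt q=(1-x)\sqrt{p_{ta}}$, the expression in braces equals
$$\frac{\sqrt{p_{ta}}}\eta\big(2\theta x-(1+\theta)x^2\big)\le\frac{\sqrt{p_{ta}}}\eta\cdot\frac{\theta^2}{1+\theta}\le2\eta p_{ta}^{3/2}\big(\hat\ell_{ta}^2+b_{ta}^2\big).$$
By (9), the terms with $b_{ta}^2$ sum to at most $2\sqrt k\,\Gamma$. For the others, use $p_{ta}\hat\ell_{ta}\le1$, then (7) and (8), and finally $k\le T\le\Gamma^2$:
$$2\eta\sum_{t,a}p_{ta}^{3/2}\hat\ell_{ta}^2\le2\eta\sum_{t,a}\big(\sqrt{p_{ta}}+\xi_{ta}\big)\le\frac{\sqrt k\,T+k\Gamma}{2\Gamma}\le\sqrt k\,\Gamma.$$
Since $2\sqrt k/\eta=8\sqrt k\,\Gamma$, the second term is at most $11\sqrt k\,\Gamma$.

### 5.3 Bounding the Third Term

We drop the index $a^*$. Summation by parts and (8) give
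$$\sum_t\frac{\xi_t}{\sqrt{p_t}}=\sum_t\rho_t(M_t-M_{t-1})=\rho_TM_T-\sum_{t<T}(\rho_{t+1}-\rho_t)M_t\le2\Gamma\rho_T.$$
On the other hand, $\sum_tb_t=2\Gamma(\rho_T-\sqrt k)$. By (7), the third term is at most $2\sqrt k\,\Gamma$. The three bounds add up to $16\sqrt k\,\Gamma$. ∎

## 6 Proof of Theorem 4.6

### 6.1 General Markets

Let $\Pi$ attain $\Phi(\lambda)$. By (4), there is a $z$ with $\partial(z)+\lambda^{-1}\sum_Cg(\lambda v_C)\le\phi(\lambda)$, where $v_C=\langle z,\mathbf 1_C\rangle$. Split each cluster according to $z$. The new partition $\Pi'$ has $\partial(\Pi')\le\partial(\Pi)+\partial(z)$, and its cluster masses are $(w_C\pm v_C)/2$. Since
$$\cosh(x+y)\cosh(x-y)=\cosh^2x+\sinh^2y\le\cosh^2x\cosh^2y,$$
we get $H_{2\lambda}(\Pi')\le H_\lambda(\Pi)+\lambda^{-1}\sum_Cg(\lambda v_C)$. Thus $\Phi(2\lambda)\le\Phi(\lambda)+\phi(\lambda)$.

Given $\lambda$, put $\lambda'=\min(\lambda,L/\sqrt T)$ and $J=\lceil\log_2L\rceil$. By (6) and Lemma 2.5, $\Phi(\lambda')\le J\phi(\lambda)+1/(2\sqrt T)$. Also $L/\lambda'\le L/\lambda+\sqrt T$. Hence $W_\Phi\le JW_\phi+\frac32\sqrt T$, and Theorem 4.5 gives (i). ∎

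### 6.2 Planar Markets

**Lemma 6.1 (Delaunay Graph).** Every finite subset of a normed plane forms a planar market.

*Proof.* We use Lemmas 2.2 and 2.4 of Ackerman, Keszegh and Vizer (2017). Let $P$ be a convex polygon. Suppose that no four of the points lie on the boundary of a homothet of $P$, and that no two span a line parallel to a line through two vertices of $P$. Join two points when some homothet contains them and no other point. The cited lemmas state that this graph is planar, and that the points in any homothet induce a connected subgraph.

There are finitely many distinct sets $B(u,r)$. If $P$ is close enough to the unit ball of the norm, each nonempty one is cut out of $U$ by a homothet with no unit on its boundary. A small generic perturbation of $U$ preserves these intersections and meets the hypotheses. ∎

**Proposition 6.2 (Rounding a Random Cut).** Fix a planar graph on $U$ and a random labeling $z$. Let $\omega(Q)=\mathbb P[z\text{ is not constant on }Q]$. There is a random partition $\Pi$ such that:

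(a) $\omega(\{u,v\})\le1/4$ whenever $u,v$ lie in the same cluster;

(b) every connected set $Q$ is split by $\Pi$ with probability at most $360\,\omega(Q)$.

We prove this in Appendix B. Apply it with $z\sim\mu_U$.

Fix $u$. Let $r_1<\dots<r_m$ be the distinct positive distances from $u$, and let $B_j$ be the ball of units within distance $r_j$, inclusive. With the convention $\psi(r_{m+1})=0$, every labeling $x$ satisfies
$$\partial_u(x)=\sum_j\big(\psi(r_j)-\psi(r_{j+1})\big)\mathbf 1(x\text{ is not constant on }B_j).$$
The coefficients are nonnegative and the balls are connected. So (b) gives $\mathbb E\partial(\Pi)\le360\,\mathbb E\partial(z)$.

Now fix a realization of $\Pi$. By (a), each cluster has $\mathbb E_z\langle z,\mathbf 1_C\rangle^2\ge w_C^2/2$. By (1), it follows that $\mathbb E_zg(\lambda\langle z,\mathbf 1_C\rangle)\ge g(\lambda w_C)/2$. Then (4) gives $H_\lambda(\Pi)\le2\big(\phi(\lambda)-\mathbb E\partial(z)\big)$. Adding the two bounds, and using $\mathbb E\partial(z)\le\phi(\lambda)$, yields $\Phi(\lambda)\le360\phi(\lambda)$. ∎

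### 6.3 A Market in Three Dimensions

Let $n=\lceil L\rceil$ and $s=n2^{n+1}$. Number the vertices of the hypercube $\{\pm1\}^n$ by $i\in[2^n]$ and its edges by $j\in[n2^{n-1}]$. The market consists of towns and roads.

- **Town $i$** is the cube $\{2si+1,\dots,2si+s\}\times[s]\times[s]$.
- **Road $j$,** for the edge joining $i<i'$, consists of the points $(x,2j,s+2)$ with $2si+1\le x\le2si'+1$, and of two *ramps* $(2si+1,2j,s+1)$ and $(2si'+1,2j,s+1)$.

Call two units adjacent if they are at distance $1$. Distinct roads are not adjacent, nor are distinct towns. A road touches the towns only at its ramps. The roads contain at most $n4^ns\le s^3$ units in total. Put $\gamma=2^n/N\le s^{-3}$ and $T=\lceil\gamma^{-2}\rceil$.

**Upper bound on $W_\phi$.** Let $\pi:U\to\{\pm1\}^n$ send each town to its vertex and each road to one of its endpoints. Let $z_u=\sigma\pi(u)_m$, with a fair sign $\sigma$ and a uniform coordinate $m\in[n]$. Only the $2^{n-1}$ roads in direction $m$ create a boundary, and each creates at most ten boundary units. So $\partial(z)\le5\gamma$.

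For $y\in[-1,1]^U$, let $h(x)=\gamma\sum_{u:\pi(u)=x}y_u$. Each fiber has at most $2s^3$ units, so $|h|\le2$. We have $\langle z,y\rangle=\sigma\hat h_m$, where $\hat h_m=2^{-n}\sum_xh(x)x_m$. Bessel's inequality gives $\sum_m\hat h_m^2\le4$. Since $\cosh x\le1+x^2$ on $[-1,1]$,
$$\phi(\lambda)\le5\gamma+4\lambda/n\qquad(\lambda\le1).$$
Taking $\lambda=n\gamma$ gives $W_\phi\le9T\gamma+1/\gamma\lesssim\sqrt T$.

**Lower bound on $W_\Phi$.** Let $\lambda_0=\gamma\sqrt L\le1$. We claim that $\Phi(\lambda_0)\ge\gamma\log L/96$. Fix $\Pi$, and call $u$ *exposed* if $\partial_u(\Pi)=1$. If at least $s/2$ units are exposed, then $\partial(\Pi)\ge n\gamma$, which suffices.

Otherwise, in each town, more than half of the horizontal layers and at least one vertical column contain no exposed unit. These layers therefore lie in one cluster, the town's *main cluster*. Suppose road $j$ joins towns with different main clusters. The road and the two columns below its ramps form a connected set meeting both clusters, so this set contains an exposed unit. These sets are disjoint for different $j$.

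Let $q_C$ be the fraction of towns with main cluster $C$, and let $\kappa=\sum_Cq_C^2$. A set containing a fraction $q$ of the hypercube has at least $2^nq\log_2(1/q)$ outgoing edges (Harper, 1964). With Jensen's inequality, this gives
$$\partial(\Pi)\ge\frac\gamma2\sum_Cq_C\log_2\frac1{q_C}\ge\frac\gamma2\log_2\frac1\kappa.$$
Also $w_C\ge q_C/4$, so (1) gives $H_{\lambda_0}(\Pi)\ge\lambda_0\kappa/48$. If $\kappa\le L^{-1/4}$, the first bound proves the claim. Otherwise the second does, since $L^{1/4}\ge\frac12\log L$.

By monotonicity, $W_\Phi\ge\min\{T\Phi(\lambda_0),L/\lambda_0\}\gtrsim\sqrt T\log L$. Theorem 4.5 and part (i) now give (iii). ∎

## Appendix A: Proof of Proposition 4.1

Let $\eta=\sqrt{\log k/(kT)}$ and $\Lambda=\lambda^{-1}\log(3/\delta)$. The bound is trivial if $T<k\log k$, so assume $\eta k\le1$. Expectations are conditional on the past.

Let $\ell_{Cta}=\frac1N\sum_{u\in C}\ell_{ut}(a\mathbf 1)\le w_C$ and $x_C=\lambda\ell_{Cta}\mathbf 1(A_{Ct}=a)/p_{ta}$. By (5), $\lambda\hat\ell_{ta}\le\sum_Cx_C/(1+x_C)$. Independence and $e^{x/(1+x)}\le1+x$ give
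$$\mathbb Ee^{\lambda\hat\ell_{ta}}\le\prod_C(1+\lambda\ell_{Cta})\le e^{\lambda\bar\ell_{ta}}.$$

Again by (5), the loss in round $t$ is at most $\partial(\Pi)+p_t\cdot\hat\ell_t+D_t$, where
$$D_t=\sum_C\frac{\lambda w_C^2}{p_{t,A_{Ct}}+\lambda w_C}.$$
The summands are independent. The one for $C$ lies in $[0,w_C]$ and has mean at most $k\lambda w_C^2$. If $k\lambda w_C\ge1$, bound it by $w_C$. Otherwise use $e^x\le1+2x$ on $[0,1]$. With (1), this gives
$$\mathbb Ee^{\lambda D_t}\le\exp\Big(2\lambda\sum_Cw_C\min(1,k\lambda w_C)\Big)\le e^{6\lambda H_{k\lambda}(\Pi)}.$$

Apply Markov's inequality three times, using convexity for the average over arms. With probability at least $1-\delta$,
$$\sum_t(\hat\ell_{ta^*}-\bar\ell_{ta^*})\le\Lambda,\qquad\frac1k\sum_{t,a}\hat\ell_{ta}\le T+\Lambda,\qquad\sum_tD_t\le6TH_{k\lambda}(\Pi)+\Lambda.$$
Since $0\le p_{ta}\hat\ell_{ta}\le1$, the exponential weights inequality gives
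$$\sum_t(p_t\cdot\hat\ell_t-\hat\ell_{ta^*})\le\frac{\log k}\eta+\eta\sum_{t,a}p_{ta}\hat\ell_{ta}^2\le\frac{\log k}\eta+\eta k(T+\Lambda)\le2\sqrt{kT\log k}+\Lambda.$$
Adding these bounds proves the proposition. ∎

## Appendix B: Proof of Proposition 6.2

**Lengths.** Put $\omega'=180\omega$, and delete every edge whose endpoints form a set with $\omega'>1$. Call a walk *light* if its vertex set has $\omega'\le1$. The *length* of a walk is the least total $\omega'$ over all ways of writing it as a concatenation of light walks. Monotonicity of $\omega$ and the union bound give the following facts.

- Edges have length at most $1$, length is subadditive, and a subwalk is no longer than the walk.
- Cutting a walk in two increases the total length by at most $1$.
- A walk from $u$ to $v$ has length at least $\omega'(\{u,v\})$.

For a connected set $P$, let $d_P$ be the least length of a walk inside $P$. The minimum is attained, since lengths take finitely many values below any bound. Fix a root $o\in P$ and put $f=d_P(o,\cdot)$. If $x'$ lies on a shortest walk from $x$ to $o$, then
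$$f(x')\le f(x),\quad\text{and the part from $x$ to $x'$ has length at most }f(x)-f(x')+1.\tag{10}$$
In particular, every nonempty set $\{f<a\}$ is connected and contains $o$.

**The partition.** To *chop* $P$, draw $\theta$ uniformly from $[0,1)$. Replace $P$ by the connected components of the sets $\{j+\theta\le f<j+1+\theta\}$, $j\in\mathbb Z$. Start from the components of the graph, chop each, and then chop each resulting piece. This defines $\Pi$.

**Proof of (b).** We may assume $\omega'(Q)\le1$. Then no edge inside $Q$ was deleted, and every walk in $Q$ has length at most $\omega'(Q)$. While $Q$ lies in one piece, $f$ varies on it by at most $\omega'(Q)$. Each of the two chops therefore splits $Q$ with probability at most $\omega'(Q)$.

**Proof of (a).** Let $P_0\supseteq P_1\supseteq P_2$ be successive pieces. Let $f_i$ be the function used to chop $P_i$, with $P_{i+1}$ a component of $\{a_i\le f_i<a_i+1\}$. Since $41/180<1/4$, it suffices to show that $P_2$ has $d_{P_0}$-diameter at most $41$. Define
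$$K_0=\{x\in P_0:f_0(x)<a_0\},\qquad K_1=\{x\in P_1:f_1(x)<a_1-6\}.$$
If either set is empty, then $P_2$ lies within distance $7$ of a root, and we are done. Otherwise $K_0$, $K_1$ and $P_2$ are disjoint connected sets. For $x\in P_2$, we build two walks.

1. Follow a shortest walk in $P_1$ from $x$ to its root, stopping just before it enters $K_1$. By (10), this has length less than $8$. Let $\alpha$ be the part strictly after its last visit to $P_2$. Then $\alpha$ avoids $P_2$ and $K_1$ and is adjacent to both. Since $f_1$ changes by at most $1$ along an edge, $\alpha$ contains a vertex $x'$ with $a_1-4\le f_1(x')\le a_1-3$. Thus $d_{P_1}(x',P_2\cup K_1)>2$.

2. Let $\beta$ follow a shortest walk in $P_0$ from $x'$ to its root, stopping just before it enters $K_0$. By (10), $\beta$ has length less than $2$ and stays in $\{a_0\le f_0<a_0+1\}$, hence in $P_1$. So $\beta$ avoids $P_2\cup K_1$, and it is adjacent to $K_0$.

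The set $R(x)=\alpha\cup\beta$ is connected and lies within $d_{P_0}$-distance $10$ of $x$. It is disjoint from, and adjacent to, each of $K_0$, $K_1$ and $P_2$.

Suppose that $x_1,x_3\in P_2$ are more than $41$ apart. On a walk from $x_1$ to $x_3$ inside $P_2$, let $x_2$ be the first vertex more than $20$ from $x_1$. It is at most $21$ from $x_1$, so the three points are pairwise more than $20$ apart. Hence $R(x_1)$, $R(x_2)$ and $R(x_3)$ are disjoint. Together with $K_0$, $K_1$ and $P_2$, they form a $K_{3,3}$ minor, contradicting planarity. ∎
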